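# The Optimal Power of Singular Value Based Signal Detection from Compressed Matrices with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the limiting power of the best test that uses only the singular values of a compressed signal-plus-noise matrix. The signal has fixed rank, the noise has independent, identically distributed Gaussian columns, and the aspect ratio of the compressed matrix tends to a positive limit other than one. The compressed noise covariance may be any well-conditioned matrix with a regular limiting spectrum and no outliers. Below an explicit threshold, the log-likelihood ratio of the whole singular spectrum is asymptotically Gaussian, its variance is a Dirichlet energy, and linear spectral statistics are optimal. At and above the threshold, both error probabilities can be driven to zero. For a Gaussian projection of white noise, the threshold is the one at which the largest singular value separates. For other projections it can be smaller by an arbitrarily large factor.**

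## I. Introduction

A standard model for $N$ noisy snapshots of an $n$-dimensional signal is

$$\widetilde X_n=\sum_{i=1}^r\theta_iu_iv_i^H+X_n=U\Theta V^H+X_n. \tag{1}$$

Here $U$ and $V$ have orthonormal columns and $\theta_1\ge\dots\ge\theta_r>0$. We take $X_n=R^{1/2}Z$, where $R$ is a covariance matrix. Throughout, $Z$ denotes a matrix of independent centered Gaussian entries of variance $1/N$, either real ($\beta=1$) or circular complex ($\beta=2$). To avoid a large SVD, one may choose an $n\times m$ matrix $S$ and look for the signal in the singular values of

$$Y_n=S^H\widetilde X_n. \tag{2}$$

Asendorf and Nadakuditi [1] gave the limits of the $r$ largest singular values of $Y_n$ for Gaussian and unitary $S$. They also found a critical signal strength below which these values stay at the noise edge. Yang, Liu, Dobriban and Woodruff [2] treated many more projections, and Romanov [3] treated the randomized SVD. Such results locate outliers, but do not say what the remaining singular values reveal.

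When the noise in $Y_n$ is white, the optimal power is known from the likelihood ratio expansions of Onatski, Moreira and Hallin [4], [5] and Johnstone and Onatski [6]; see also [7]. A Gaussian projection colors the noise, however. The joint density of the singular values then involves a spherical integral of full rank, and those expansions do not apply. The closest work on colored noise is by Dobriban [8], who found the best test *among linear spectral statistics*. To our knowledge, no matching bound for all tests of the spectrum was available.

We prove that bound for Gaussian noise, under the three assumptions of Section II. This replaces the limit of $r$ singular values in [1] by the limit of the likelihood ratio of all of them. Our noise class is narrower than that of [1, Theorem II.1], but contains the setting of its closed-form corollary and its experiments.

The proof uses no density formula. We split off a little white noise and show that it erases everything about the signal except its effect on linear statistics. That effect can be imitated by a Girsanov shift of the noise. The coupling we use comes from Bourgade, Erdős, Yau and Yin [9], and the use of Nash's inequality for such dynamics comes from Erdős and Yau [10]. The control of the shift follows Chatterjee's second-order Poincaré method [11].

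Section II states the results, and Section III specializes them to particular projections. Section IV contains the proof, and Section V concludes.

## II. Main Results

Put $T=S^HRS$ and $A=S^HU\Theta$. In distribution,

$$Y_n=AV^H+T^{1/2}Z, \tag{3}$$

where $Z$ is now $m\times N$. We regard $T$, $A$ and $V$ as deterministic and handle random projections by conditioning.

**Assumption II.1.** *The rank $r$ is fixed and $m/N\to\gamma\in(0,\infty)\setminus\{1\}$.*

**Assumption II.2.** *The eigenvalue distribution of $T$ converges weakly to a measure $\tau$ with compact support in $(0,\infty)$. The largest distance from an eigenvalue of $T$ to $\operatorname{supp}\tau$ tends to zero. Moreover, $\int(t-x)^{-2}d\tau(t)=\infty$ for every $x\in\operatorname{supp}\tau$.*

The last condition holds for finitely many atoms and for Marchenko–Pastur laws. The support need not be connected.

**Assumption II.3.** *There is an $r\times r$ positive semidefinite matrix measure $\mathsf a$ such that $A^Hf(T)A\to\int f\,d\mathsf a$ for every continuous $f$.*

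**Definition II.1.** *Let $\mathbb H$ be the open upper half-plane, and set*

$$\varrho(x)=\gamma\int\frac{t^2\,d\tau(t)}{|x-t|^2},\qquad \mathcal A(x)=\int\frac{d\mathsf a(t)}{x-t},$$

$$\Omega=\{x\in\mathbb C:\varrho(x)\le1\},\qquad \Gamma=\{x\in\mathbb H:\varrho(x)=1\},\qquad \Lambda=\max_{x\in\Omega\cap\mathbb R}\lambda_{\max}(\mathcal A(x)).$$

The set $\Omega$ is closed and disjoint from $\operatorname{supp}\tau$, so the two are a positive distance apart. For $x\in\mathbb H$ we have $\operatorname{Im}(I-\mathcal A(x))\succeq0$, and each eigenvalue of $I-\mathcal A(x)$ either lies in $\mathbb H$ or equals $1$.

**Definition II.2.** *For $x\in\mathbb H$, let $\Xi(x)\in[0,r\pi]$ be the sum of the arguments of the eigenvalues of $I-\mathcal A(x)$. Let $\mathcal D$ be the completion of $C_c^\infty(\mathbb H)$ in the norm $\|f\|^2=\int_{\mathbb H}|\nabla f|^2$. When $\Lambda<1$, put*

$$\sigma^2=\frac{\beta}{2\pi}\min\{\|f\|^2: f\in\mathcal D,\ f=\Xi\text{ on }\Gamma\}. \tag{4}$$

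Write $s(B)=(s_1,\dots,s_p)$ for the decreasing singular values of an $m\times N$ matrix $B$, where $p=\min(m,N)$. For a real polynomial $h$, define the linear spectral statistic $F_h(B)=\sum_ih(s_i^2)$. Let $P_1$ be the law of $s(Y_n)$, and let $P_0$ be its law when $A=0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem II.1.** *Suppose that Assumptions II.1–II.3 hold.*

*(a) If $\Lambda<1$, then $\sigma^2<\infty$ and, under $P_0$,*

$$\log\frac{dP_1}{dP_0}\ \Longrightarrow\ \mathcal N(-\sigma^2/2,\ \sigma^2).$$

*The power of the best level-$\alpha$ test based on $s(Y_n)$ converges to $\Phi(\sigma-z_\alpha)$. Tests that threshold a statistic $F_h$ come arbitrarily close to this power.*

*(b) If $\Lambda\ge1$, there are polynomials $h_N$ such that thresholding $F_{h_N}$ is consistent, meaning that both error probabilities tend to zero.*

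The bound in (a) holds even for tests that know $T$ and $A$, and no prior on the signal is needed. The tests that approach it use only the spectrum of $T$ and the limit $\mathsf a$. We next specialize to the random projections of [1].

**Corollary II.1.** *Let $R=I$, $n/N\to c_1$ and $m/n\to c_2$, with $\gamma=c_1c_2\in(0,\infty)\setminus\{1\}$. Suppose that the law of $S$ is invariant under left multiplication by orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices. Suppose also that $S^HS$ almost surely satisfies Assumption II.2 with a nonrandom $\tau$. Then Theorem II.1 holds conditionally on $S$, with*

$$\mathcal A(x)=c_2\Theta^2\,\mathcal T(x),\qquad \mathcal T(x)=\int\frac{t\,d\tau(t)}{x-t}.$$

*In this conditional problem, consistent detection from singular values is possible if and only if*

$$\theta_1\ge\theta_*:=\Big(c_2\max_{\Omega\cap\mathbb R}\mathcal T\Big)^{-1/2}. \tag{5}$$

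*Proof.* The matrix $Sf(T)S^H$ is bounded and invariant in law under conjugation. Concentration on the group gives $U^HSf(T)S^HU\to c_2\int tf(t)\,d\tau(t)\,I$ almost surely, which is Assumption II.3. ∎

The theorem also shows that the class of tests studied in [8] is optimal for Gaussian data with positive spikes.

**Corollary II.2.** *Under Assumptions II.1–II.3, Theorem II.1 remains true if the alternative has independent centered Gaussian columns with covariance $(T+AA^H)/N$.*

*Proof.* This is (3) with a Gaussian $V$, for which $V^HV\to I$ almost surely. Condition on $V$ and absorb $(V^HV)^{1/2}$ into $A$. Neither the power bound nor the tests approaching it depend on $V$. ∎

## III. Particular Projections

We work in the setting of Corollary II.1. Let $x_+$ be the largest real solution of $\varrho(x)=1$. By the known outlier equation [2], the largest singular value leaves the noise edge when $c_2\theta_1^2\mathcal T(x_+)>1$. Its square then tends to $\psi(x)=x(1+\gamma\mathcal T(x))$, where $x>x_+$ solves $c_2\theta_1^2\mathcal T(x)=1$.

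### A. Gaussian Projection

Let $S$ have independent Gaussian entries of variance $1/n$, with $c_2<1$. Then $\tau$ is the Marchenko–Pastur law, and $x=(1+\mathcal T)(1+c_2\mathcal T)/\mathcal T$. The function $\mathcal T$ is negative to the left of the support and decreasing to its right, so the maximum in (5) is attained at $x_+$. Substituting $\mathcal T=1/(c_2\theta^2)$ gives

$$\psi=(1+c_2\theta^2)(1+\theta^{-2})(1+c_1\theta^{-2}).$$

Since $\psi'=1-\varrho$ on the real axis off $\operatorname{supp}\tau$, the threshold $\theta_*$ is the positive root of

$$c_2\theta^6-(1+c_1+c_1c_2)\theta^2-2c_1=0.$$

Thus no function of the singular values detects consistently below the point at which the largest one separates. A detector that sees $Y_n$ and knows $S$ can do better by whitening. If $S$ is hidden and $V$ is uniformly distributed, the singular values are sufficient, and the impossibility applies to every test based on $Y_n$.

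### B. Unitary Projection

Here $\tau=\delta_1$ and $\theta_*=(c_1/c_2)^{1/4}$. On $\Gamma=\{1+\sqrt\gamma e^{i\phi}:0<\phi<\pi\}$ we have

$$\Xi=\sum_{k\ge1}\frac{\sin k\phi}{k}\sum_i\Big(\frac{c_2\theta_i^2}{\sqrt\gamma}\Big)^k .$$

Extending this harmonically to both sides of $\Gamma$ gives

$$\sigma^2=-\frac\beta2\sum_{i,j}\log\Big(1-\frac{c_2}{c_1}\theta_i^2\theta_j^2\Big),$$

in agreement with [4]–[6].

### C. Comparison of Projection Matrices

The experiments of [1] use $n=1000$, $N=1220$ and $m=100$. At these ratios, (5) gives $\theta_*\approx2.18$ for the Gaussian projection and $\theta_*\approx1.69$ for the unitary one.

The largest singular value need not attain (5). Take $\tau=(1-q)\delta_1+q\delta_L$ with $\gamma q<1$, and let $L\to\infty$. Then $\mathcal T(x_+)\to\sqrt{q/\gamma}$. At the first solution of $\varrho=1$ to the right of $1$, however,

$$\mathcal T\to\sqrt{(1-q)(1-\gamma q)/\gamma}-q.$$

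As $q\to0$, the threshold of the largest singular value diverges while $\theta_*$ stays bounded. The signal first appears in an interior gap of the spectrum.

## IV. Proof of Theorem II.1

Write $Y_0=T^{1/2}Z$ and $Y_1=AV^H+Y_0$. Set $\kappa=1/31$. We abbreviate "with probability tending to one" as "whp". Implicit constants do not depend on $N$.

### A. Resolvent Estimates

The function

$$\psi(x)=x+\gamma\int\frac{tx}{x-t}\,d\tau(t)=x+\gamma\int t\,d\tau+\int\frac{\gamma t^2\,d\tau(t)}{x-t}$$

satisfies $\operatorname{Im}\psi=(1-\varrho)\operatorname{Im}x$. It is a homeomorphism from $\Omega\cap\overline{\mathbb H}$ onto $\overline{\mathbb H}$, conformal in the interior [12]. Denote its inverse by $x(z)$. Then $-1/x(z)$ is the Stieltjes transform of the limiting eigenvalue law of $Y_0^HY_0$ [13].

A subscript $N$ denotes the same objects built from $m/N$, $T$ and $A$. By Fatou's lemma, $\Omega_N$ eventually lies in any given neighborhood of $\Omega$. It therefore stays a fixed distance from the spectrum of $T$. In particular, $|x_N(z)|\asymp1$ when $|z|\asymp1$.

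Let

$$\mathcal Y=\begin{pmatrix}0&Y_0\\Y_0^H&0\end{pmatrix},\qquad \mathcal U=\begin{pmatrix}A&0\\0&V\end{pmatrix},\qquad J=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix}.$$

We have $\|\mathbb E\mathcal Y^2\|=O(1)$, and the covariance of the entries of $\mathcal Y$ has norm $O(1/N)$. For such a matrix, Theorems 2.1 and 2.8 of [14] give the following. The spectrum is whp within $O(N^{-1/4}\log N)$ of that of the associated free model, and

$$\|\mathbb E(\zeta-\mathcal Y)^{-1}-M(\zeta)\|\lesssim N^{-1}(\operatorname{Im}\zeta)^{-5}.$$

Here $M$ is the matrix Stieltjes transform of the free model and solves $M^{-1}=\zeta-\mathbb E[\mathcal YM\mathcal Y]$. For $\zeta$ in the first quadrant,

$$M(\zeta)=\operatorname{diag}\Big(\frac x\zeta(x-T)^{-1},\ \frac\zeta xI_N\Big),\qquad x=x_N(\zeta^2).$$

Bilinear forms of the resolvent in bounded vectors are $O(N^{-1/2}(\operatorname{Im}\zeta)^{-2})$-Lipschitz in the standardized entries of $Z$. Gaussian concentration and a net in $\zeta$ now give two facts whp.

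**(R1)** The $s_i(Y_0)$ lie in a fixed compact subset of $(0,\infty)$, since $\gamma\ne1$. Each $s_i^2$ is within $N^{-1/5}$ of a real $E$ with $\varrho_N(x_N(E))=1$.

**(R2)** The matrix $\mathcal U^H(\zeta-\mathcal Y)^{-1}\mathcal U$ and the normalized trace of the lower block of $(\zeta-\mathcal Y)^{-1}$ are within $N^{-1/4}$ of their counterparts for $M$. This is uniform for bounded $\zeta$ with $\operatorname{Re}\zeta\gtrsim1$ and $\operatorname{Im}\zeta\ge N^{-1/10}$.

**Lemma IV.1.** *(a) Whp, the singular values of $Y_0$ satisfy*

$$\frac1N\sum_j\frac{\eta}{(s_i-s_j)^2+\eta^2}\gtrsim\eta^{2/3}\quad\text{for all } i\text{ and all }\eta\in[N^{-\kappa},1]. \tag{6}$$

*The constants and the probability bound are uniform when $T$ is replaced by $T-tI$, for $0\le t\le\epsilon<\min\operatorname{supp}\tau$.*

*(b) If $\Lambda<1$, then $\|s(Y_1)-s(Y_0)\|_\infty\le N^{-\kappa}$ whp.*

*Proof.* (a) For bounded $z\in\mathbb H$, put $x=x_N(z)$ and $b=\operatorname{Im}x$. As in [12],

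$$\operatorname{Re}\psi_N'(x)=1-\varrho_N(x)+2b^2\,\frac mN\int\frac{t^2d\tau_N}{|x-t|^4}\gtrsim\frac{\operatorname{Im}z}{b}+b^2\gtrsim(\operatorname{Im}z)^{2/3}.$$

Hence $x_N$ is uniformly $1/3$-Hölder on bounded sets. Take $\zeta=s_i+\mathrm i\eta$, $z=\zeta^2$, and $E$ as in (R1). Since $\varrho_N$ is Lipschitz on $\Omega_N$,

$$\operatorname{Im}z/b=\varrho_N(x_N(E))-\varrho_N(x)\lesssim\eta^{1/3}.$$

Thus $b\gtrsim\eta^{2/3}$, and $-\operatorname{Im}(\zeta/x)\gtrsim\eta^{2/3}$ for small $\eta$.

By (R2), the same bound holds for minus the imaginary part of the normalized lower trace. That quantity is half the left side of (6), plus $O(\eta)$. For $\eta$ bounded below, (6) is immediate from (R1).

After translation by $t$, the set $\Omega_N$ for $T-tI$ increases with $t$. Its distance from the spectrum is therefore bounded below uniformly in $t$, which gives the uniformity.

(b) For $q\in[0,1]$, let $Y_q=Y_0+qAV^H$, with dilation $\mathcal Y+q\,\mathcal UJ\mathcal U^H$. As in [15],

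$$\frac{\det(\zeta^2-Y_qY_q^H)}{\det(\zeta^2-Y_0Y_0^H)}=\det\big(I-qJ\mathcal U^H(\zeta-\mathcal Y)^{-1}\mathcal U\big). \tag{7}$$

Let $d=N^{-1/30}$. Take a real $\zeta\asymp1$ at distance at least $d$ from every $s_i(Y_0)$. Moving $\zeta$ to $\zeta+\mathrm iN^{-1/10}$ changes the resolvent by at most $N^{-1/10}d^{-2}=o(1)$. By (R2), the right side of (7) is then $\det(I-q^2\mathcal A_N(x))+o(1)$ for some $x\in\Omega_N$.

The function $\det(I-q^2\mathcal A(x))$ has no zero on $\Omega\times[0,1]$. Indeed, nonreal $x$ are excluded by the sign of the imaginary part, and real $x$ by $\Lambda<1$. By compactness, (7) is nonzero at all these $\zeta$ and $q$.

By continuity in $q$, the segment from $s_i(Y_0)$ to $s_i(Y_1)$ lies within distance $d$ of the singular values of $Y_0$. By Weyl's interlacing, its interior contains at most $r$ of them. Its length is therefore at most $2(r+1)d\le N^{-\kappa}$. ∎

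### B. Linear Spectral Statistics

Let $\mathcal S=\{E\in\mathbb R:x(E)\in\mathbb H\}$, so that $x(\mathcal S)=\Gamma$. The central limit theorem of Bai and Silverstein [16] states that the variables $F_h(Y_0)-\mathbb EF_h(Y_0)$ converge jointly to centered Gaussians with covariance

$$\mathcal V(g,h)=\frac1{\beta\pi^2}\iint_{\mathcal S^2}g'(E)h'(E')\log\left|\frac{x(E)-\overline{x(E')}}{x(E)-x(E')}\right|dE\,dE'. \tag{8}$$

The covariances themselves converge, because the Gaussian Poincaré inequality bounds the fourth moments.

**Lemma IV.2.** *Let $\xi(E)=\pi^{-1}\Xi(x(E+\mathrm i0))$. In probability,*

$$F_h(Y_1)-F_h(Y_0)\to\mathcal M(h):=\int h'(E)\xi(E)\,dE.$$

*Proof.* Put $q=1$ and $z=\zeta^2$ in (7). By (R2), the ratio tends to $D(z)=\det(I-\mathcal A(x(z)))$ on $\mathbb H$. The ratios are whp analytic and uniformly bounded near infinity, so their Laurent coefficients converge. The coefficient of $z^{-k}$ in the logarithm of the ratio is $-k^{-1}\sum_i(s_i(Y_1)^{2k}-s_i(Y_0)^{2k})$.

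The function $\log D$ vanishes at infinity and has the bounded nonnegative imaginary part $\Xi(x(z))$. Hence $\log D(z)=\int\xi(E)(E-z)^{-1}dE$, with $\xi$ compactly supported. Comparing coefficients proves the claim. ∎

A test based on $F_h$ thus has limiting power $\Phi(|\mathcal M(h)|/\sqrt{\mathcal V(h,h)}-z_\alpha)$. Following [8], we maximize this over $h$. A subscript $\epsilon$ refers to the pair $(T-\epsilon I,A)$, which also satisfies our assumptions when $\epsilon$ is small.

**Lemma IV.3.** *Let $\bar\sigma^2=\sup_h\mathcal M(h)^2/\mathcal V(h,h)$, the supremum being over nonconstant polynomials.*

*(a) If $\Lambda<1$, then $\bar\sigma=\sigma<\infty$. Moreover, $\Lambda_\epsilon<1$ for small $\epsilon$, and $\limsup_{\epsilon\downarrow0}\sigma_\epsilon\le\sigma$.*

*(b) If $\Lambda\ge1$, then $\bar\sigma=\infty$.*

*Proof.* Let $\omega_h$ be the image on $\Gamma$ of the measure $h'(E)\,dE$ on $\mathcal S$. The logarithm in (8) is $2\pi$ times the Green function of $\mathbb H$, so

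$$\mathcal V(h,h)=\frac{2}{\beta\pi}\|\omega_h\|_{\mathcal D^*}^2.$$

The set $\Gamma$ is a smooth curve in $\mathbb H$, on which $dE$ is locally comparable to arc length. Taking $h(E)=E$ gives a positive measure of finite energy, so traces on $\Gamma$ of elements of $\mathcal D$ are integrable against $dE$. By Weierstrass' theorem, the common kernel of the $\omega_h$ is $\mathcal D_0=\{f\in\mathcal D:f=0\text{ on }\Gamma\}$.

(a) Here $\xi=0$ off $\mathcal S$. Near each point of $\Omega\cap\mathbb R$, the function $\Xi$ is smooth up to the real axis and vanishes on it. Choose a smooth cutoff $\chi$, equal to one near the compact set $\{\varrho=1\}$ and supported close to it. Then $\chi\Xi\in\mathcal D$ and $\mathcal M(h)=\pi^{-1}\int\chi\Xi\,d\omega_h$. Hilbert space duality gives

$$\bar\sigma^2=\frac\beta{2\pi}\operatorname{dist}(\chi\Xi,\mathcal D_0)^2=\sigma^2<\infty.$$

The space $C_c^\infty(\mathbb H\setminus\Gamma)$ is dense in $\mathcal D_0$. To see this, use Hardy's inequality $\int f^2/(\operatorname{Im}x)^2\le4\|f\|^2$ to cut off $f$ near the real axis and near infinity. What remains is a compactly supported $H^1$ function with zero trace on a smooth curve, and it can be approximated in the usual way.

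Now translate the $x$-plane of the $\epsilon$-model by $\epsilon$. Then $\mathcal A$ and $\Xi$ are unchanged, while $t^2$ is replaced by $(t-\epsilon)^2$ in $\varrho$. As $\epsilon\downarrow0$, the sets $\Omega_\epsilon$ and $\Gamma_\epsilon$ enter any given neighborhoods of $\Omega$ and $\{\varrho=1\}$, respectively. So $\Lambda_\epsilon<1$ for small $\epsilon$. For any fixed $f\in C_c^\infty(\mathbb H\setminus\Gamma)$, the function $\chi\Xi-f$ equals $\Xi$ on $\Gamma_\epsilon$ for small $\epsilon$. Density gives $\limsup\sigma_\epsilon\le\sigma$.

(b) Off $\operatorname{supp}\tau$, positive eigenvalues of $\mathcal A(x)$ are strictly decreasing in real $x$. Suppose first that $\lambda_{\max}(\mathcal A(x))\ge1$ at a real point with $\varrho(x)<1$. Then $\xi\ge1$ on an open interval disjoint from $\mathcal S$. Let $h'$ approximate a nonnegative bump on that interval, uniformly on compact sets. Then $\mathcal V(h,h)\to0$ while $\mathcal M(h)$ has a positive limit.

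Otherwise, $\Lambda$ is attained at a real $x_0$ with $\varrho(x_0)=1$. There are finitely many such points, by strict convexity of $\varrho$ on the gaps of $\operatorname{supp}\tau$. Hence $\xi=0$ almost everywhere off $\mathcal S$. If $\bar\sigma$ were finite, the Riesz theorem would give $f\in\mathcal D$ with $f=\Xi$ on $\Gamma$.

On at least one side of $x_0$ we have $\varrho(a)-1\gtrsim(a-x_0)^2$, while $\varrho(a)-\varrho(a+\mathrm ib)\lesssim b^2$. So a branch of $\Gamma$ approaches $x_0$ within a cone $b\gtrsim|a-x_0|$. Along it, $\Xi$ is bounded below by a positive constant:

- If $\Lambda>1$, an eigenvalue of $I-\mathcal A(x)$ tends to a negative number.
- If $\Lambda=1$, an eigenvalue equals $k(x-x_0)+o(|x-x_0|)$ with $k>0$.

Choose $x_\rho$ on this branch with $|x_\rho-x_0|=\rho$. For $f\in C_c^\infty(\mathbb H)$, Cauchy–Schwarz on semicircles gives $\int f(x_\rho)^2\,d\rho/\rho\le\pi\|f\|^2$. By Fatou's lemma this extends to $\mathcal D$. The left side diverges when $f=\Xi$ on $\Gamma$, a contradiction. ∎

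### C. Smoothing by White Noise

Fix $0<\epsilon<\min\operatorname{supp}\tau$. Put $B=(T-\epsilon I)^{1/2}Z$, and let $Z'$ be a further independent noise matrix. Then $B+\sqrt\epsilon Z'$ has the law of $Y_0$.

**Proposition IV.4.** *Let $B'$ and $B''$ be random $m\times N$ matrices with densities, defined jointly with $B$ and independently of $Z'$. Suppose that:*

1. *whp, $s(B')$ and $s(B'')$ are within $N^{-\kappa}$ of $s(B)$ in $\ell^\infty$;*
2. *$\|s(B')-s(B'')\|_1$ is tight;*
3. *$F_h(B')-F_h(B'')\to0$ in probability for every polynomial $h$.*

*Then the total variation distance between the laws of $s(B'+\sqrt\epsilon Z')$ and $s(B''+\sqrt\epsilon Z')$ tends to zero.*

*Proof. Step 1: coupling.* Add to a matrix a Brownian motion with entry variance $t/N$. Its singular values then solve [17], [18]

$$ds_i=\frac{dw_i}{\sqrt{\beta N}}+\frac1{2N}\Bigg[\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)+\frac{|N-m|+1-1/\beta}{s_i}\Bigg]dt, \tag{9}$$

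with independent standard Brownian motions $w_i$. Since $m\ne N$, values that start distinct and positive remain so, and the solution is strong.

Run (9) for $0\le t\le\epsilon$ from $s(B)$, $s(B')$ and $s(B'')$, using the same $w_i$. Call the solutions $s$, $s'$ and $s''$, and put $\delta=s'-s''$. Then

$$\dot\delta_i=-\frac1{2N}\sum_{j\ne i}\big[a_{ij}(\delta_i-\delta_j)+b_{ij}(\delta_i+\delta_j)\big]-e_i\delta_i,$$

where $a_{ij}^{-1}=(s_i'-s_j')(s_i''-s_j'')$, $b_{ij}^{-1}=(s_i'+s_j')(s_i''+s_j'')$ and $e_i\ge0$.

This linear system is symmetric and diagonally dominant, so the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms of $\delta$ do not increase. The same holds for $s'-s$ and $s''-s$. We may therefore restrict to the event that condition 1 holds at all times and $\|\delta\|_1\le K$, for a large constant $K$. The quantity $y=N\|\delta\|_2^2$ satisfies

$$-\dot y\ge\sum_{i<j}a_{ij}(\delta_i-\delta_j)^2.$$

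*Step 2: a Nash inequality.* Call a time *good* if $s(t)$ satisfies (6) and lies in the compact set of (R1). By Lemma IV.1(a) and Fubini's theorem, the measure of the remaining times tends to zero in probability.

For $\eta\in[N^{-\kappa},1]$, set

$$k_{ij}=\frac{\eta}{(s_i-s_j)^2+\eta^2},\qquad Q_\eta=\sum_{i,j}k_{ij}\delta_i\delta_j.$$

Condition 1 gives $a_{ij}^{-1}\le(|s_i-s_j|+2\eta)^2$, and hence $k_{ij}\le5\eta a_{ij}$. We also have the identity

$$\sum_{i,j}k_{ij}\delta_i^2=Q_\eta+\sum_{i<j}k_{ij}(\delta_i-\delta_j)^2.$$

Together with (6), these show that at good times

$$y\le C\eta^{-2/3}|Q_\eta|+C\eta^{1/3}(-\dot y). \tag{10}$$

*Step 3: $y$ becomes bounded.* We have $|Q_\eta|\le K^2/\eta$. When $y\ge2CK^2$, take $\eta=\max\{(2CK^2/y)^{3/5},N^{-\kappa}\}$ in (10). This gives

$$-\dot y\gtrsim y\min\{y^{1/5},N^{\kappa/3}\}.$$

Since $y(0)\le NK^2$, the amount of good time needed to fall to a level $y_1\ge 2CK^2$ is $O(y_1^{-1/5}+N^{-\kappa/3}\log N)$. Thus $y(\epsilon/3)\le C(K,\epsilon)$ whp.

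*Step 4: $y$ tends to zero.* Let $p_k=\sum_is_i^{2k}$, and define $p_k'$ and $p_k''$ likewise. By Itô's formula, the drift of $p_k$ is a linear combination, with bounded coefficients, of $p_{k-1}$ and the products $N^{-1}p_jp_{k-1-j}$ for $0\le j<k$.

All singular values are whp bounded on $[0,\epsilon]$. On that event, the drift of $p_k'-p_k''$ is $O(\sum_{j<k}|p_j'-p_j''|)$, and its martingale part has quadratic variation $O(K^2/N)$. Condition 3 and induction on $k$ give $\sup_t|p_k'-p_k''|\to0$ in probability. Moreover,

$$p_k'-p_k''=2k\sum_is_i^{2k-1}\delta_i+O(KN^{-\kappa}).$$

On a compact subset of $(0,\infty)^2$, the kernel defining $Q_\eta$ is a uniform limit of polynomials that are odd in each variable. Since $\|\delta\|_1\le K$, it follows that for fixed $\eta$, $Q_\eta\to0$ in probability, uniformly over good times.

Integrate (10) over the good times in $[\epsilon/3,2\epsilon/3]$, using that $y$ is nonincreasing. Whp,

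$$\tfrac\epsilon4\,y(2\epsilon/3)\le o_P(1)+C\eta^{1/3}y(\epsilon/3).$$

As $\eta$ is arbitrary, Step 3 shows that $y(2\epsilon/3)\to0$ in probability.

*Step 5: total variation.* Condition on the state at time $2\epsilon/3$. The two final spectra are distributed as the singular values of $\operatorname{diag}(s')+\sqrt{\epsilon/3}\,Z'$ and $\operatorname{diag}(s'')+\sqrt{\epsilon/3}\,Z'$, where the diagonal matrices are $m\times N$. These two Gaussian laws are at total variation distance $O(\sqrt{y(2\epsilon/3)/\epsilon})$. Averaging over the conditioning and letting $K\to\infty$ finishes the proof. ∎

### D. Imitating the Signal

Write $Z=W(1)/\sqrt{\beta N}$, where $W$ is a standard Brownian motion in $\mathbb R^{\beta mN}$ under a measure $\mathbb P$.

**Lemma IV.5.** *For each polynomial $g$, put $v=\mathcal V_\epsilon(g,g)$. There are a random matrix $B^g$ and a measure $\mathbb Q$ equivalent to $\mathbb P$ such that:*

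1. *$\|B^g-B\|_F^2\le\|T\|(v+1)/N$;*
2. *under $\mathbb P$, $F_h(B^g)-F_h(B)\to\mathcal V_\epsilon(g,h)$ in probability for every polynomial $h$;*
3. *under $\mathbb Q$, $B^g$ has the law that $B$ has under $\mathbb P$;*
4. *under $\mathbb P$, $\log(d\mathbb Q/d\mathbb P)\Rightarrow\mathcal N(-v/2,v)$.*

*Proof.* Write $F_h(B)=\varphi_h(W(1))$. Differentiating the trace polynomial gives

$$\|\nabla\varphi_h\|\lesssim(1+\|Z\|)^k,\qquad\|\nabla^2\varphi_h\|_{\rm op}\lesssim N^{-1}(1+\|Z\|)^k, \tag{11}$$

with $k$ depending on $h$. Let $u_t=\mathbb E[\nabla\varphi_g(W(1))\mid W(t)]$. The Clark–Ocone formula gives

$$\mathbb E\int_0^1\|u_t\|^2dt=\operatorname{Var}F_g(B),\qquad \mathbb E\int_0^1\langle\nabla\varphi_h(W(1)),u_t\rangle\,dt=\operatorname{Cov}(F_g(B),F_h(B)).$$

By (11) and the Gaussian Poincaré inequality, both integrands have variance $O(N^{-2})$, uniformly in $t$. The two integrals therefore converge in probability to $v$ and $\mathcal V_\epsilon(g,h)$.

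Set $u$ to zero once $\int_0^t\|u\|^2$ reaches $v+1$. Whp this changes nothing. Define

$$B^g=\frac{(T-\epsilon I)^{1/2}}{\sqrt{\beta N}}\Big(W(1)+\int_0^1u_t\,dt\Big),\qquad \frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int_0^1\langle u,dW\rangle-\frac12\int_0^1\|u\|^2dt\Big).$$

Claim 1 follows from Cauchy–Schwarz, and claim 2 from Taylor's formula with (11). Claim 3 is Girsanov's theorem, and claim 4 is the martingale central limit theorem. ∎

### E. Completion of the Proof

If $\Lambda\ge1$, Lemmas IV.2 and IV.3(b) provide fixed polynomials whose tests have arbitrarily small limiting errors. A diagonal choice proves part (b).

Let $\Lambda<1$. Lemmas IV.2 and IV.3(a) show that polynomial tests approach the power $\Phi(\sigma-z_\alpha)$. It remains to prove that no test exceeds it.

Fix $\epsilon>0$ with $\Lambda_\epsilon<1$. The functional $\mathcal M_\epsilon$ has norm $\sigma_\epsilon<\infty$ with respect to the inner product $\mathcal V_\epsilon$. By the Riesz theorem, there are polynomials $g_k$ with

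$$\mathcal V_\epsilon(g_k,g_k)\to\sigma_\epsilon^2,\qquad \mathcal V_\epsilon(g_k,h)\to\mathcal M_\epsilon(h)\quad\text{for every polynomial }h.$$

Let $k=k(N)\to\infty$ slowly enough that, in Lemma IV.5, claim 2 holds with limit $\mathcal M_\epsilon(h)$ for every monomial $h$ and claim 4 holds with $v=\sigma_\epsilon^2$. Put

$$B'=AV^H+B,\qquad B''=B^{g_{k(N)}}.$$

We check the three conditions of Proposition IV.4.

1. The first follows from Lemma IV.1(b) for $B'$, and from $\|B''-B\|_F=O(N^{-1/2})$ for $B''$.
2. Mirsky's inequality gives $\|s(B')-s(B'')\|_1\le\sqrt r\,\|A\|_F+\sqrt p\,\|B''-B\|_F=O(1)$.
3. By Lemma IV.2 and the choice of $k(N)$, both $F_h(B')-F_h(B)$ and $F_h(B'')-F_h(B)$ tend to $\mathcal M_\epsilon(h)$.

Now $s(B'+\sqrt\epsilon Z')$ has law $P_1$. Hence the law of $s(B''+\sqrt\epsilon Z')$ is within $o(1)$ of $P_1$ under $\mathbb P$, and it is exactly $P_0$ under $\mathbb Q$.

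Any test of $P_0$ against $P_1$ is therefore a randomized test of $\mathbb Q$ against $\mathbb P$, with the same level and asymptotically the same power. By claim 4, Le Cam's lemmas and the Neyman–Pearson lemma, its limiting power is at most $\Phi(\sigma_\epsilon-z_\alpha)$. Letting $\epsilon\downarrow0$ and using Lemma IV.3(a) gives the bound $\Phi(\sigma-z_\alpha)$.

The optimal power thus converges, for every $\alpha$, to that for testing $\mathcal N(0,1)$ against $\mathcal N(\sigma,1)$. For two simple hypotheses, this is equivalent to the stated convergence of the likelihood ratio. ∎

## V. Conclusion

Under Assumptions II.1–II.3, the number $\Lambda$ decides whether the singular values of a compressed matrix with Gaussian noise permit consistent detection. When they do not, the Dirichlet energy (4) gives the exact limiting power, and linear spectral statistics approach it.

We have not treated non-Gaussian noise, growing rank or the square case $\gamma=1$. For a random projection, the exact power is that of a detector which may use the spectrum of $S^HRS$. Without this knowledge the impossibility result still holds, but the optimal power remains to be determined.

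## References

[1] N. Asendorf and R. R. Nadakuditi, "Fundamental limits of singular value based signal detection from randomly compressed signal-plus-noise matrices."

[2] F. Yang, S. Liu, E. Dobriban, and D. P. Woodruff, "How to reduce dimension with PCA and random projections?" arXiv:2005.00511.

[3] E. Romanov, "On the noise sensitivity of the randomized SVD," arXiv:2305.17435.

[4] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[5] A. Onatski, M. J. Moreira, and M. Hallin, "Signal detection in high dimension: The multispiked case," *Ann. Statist.*, vol. 42, 2014.

[6] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Ann. Statist.*, vol. 48, 2020.

[7] D. Banerjee and Z. Ma, "Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models," arXiv:1804.00567.

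[8] E. Dobriban, "Sharp detection in PCA under correlations: All eigenvalues matter," *Ann. Statist.*, vol. 45, 2017.

[9] P. Bourgade, L. Erdős, H.-T. Yau, and J. Yin, "Fixed energy universality for generalized Wigner matrices," *Comm. Pure Appl. Math.*, vol. 69, 2016.

[10] L. Erdős and H.-T. Yau, "Gap universality of generalized Wigner and β-ensembles," *J. Eur. Math. Soc.*, vol. 17, 2015.

[11] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[12] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[13] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[14] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023; arXiv:2108.06312.

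[15] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.

[16] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[17] M.-F. Bru, "Diffusions of perturbed principal component analysis," *J. Multivariate Anal.*, vol. 29, 1989.

[18] W. König and N. O'Connell, "Eigenvalues of the Laguerre process as non-colliding squared Bessel processes," *Electron. Commun. Probab.*, vol. 6, 2001.
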